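\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Key Cost of Auditing in Single-Server\\ Private Authentication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
A private authentication protocol convinces a verifier that the prover is one of $K$ legitimate users without showing which one. It is auditable if the certificate authority (CA) can nevertheless name the prover from the transcript. Kazempour, Mirmohseni and Aref obtained auditing from several non-colluding verifiers, and noted that none of their single-server schemes offers it. This paper determines how much key auditing takes over $T$ sessions with a single verifier. The users and the verifier follow the protocol, the audit never errs, the sequence of provers is arbitrary but fixed in advance, and communication is not limited. We count the key bits per user beyond the $s$ bits needed for soundness error $2^{-s}$. Perfectly private protocols that ignore earlier sessions need exactly $T\log_2K$ bits. If the CA and the verifier may use earlier transcripts, the product becomes a sum. The optimal cost is then $\Theta(T+\log_2K)$ with perfect privacy, and $(1+o(1))(T+\log_2K)$ with privacy error $1/T$, uniformly in $K$ as $T\to\infty$. Hence auditing costs asymptotically one key bit per session whenever $K=2^{o(T)}$. For a fixed number of users with quotas on their sessions, we also find the region of achievable key rates: each user pays only for the entropy of his own attendance record. The schemes deal secret subsets of a public pool of tickets, and forecast each user's demand at a randomly chosen time scale.
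\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

A service that admits its users anonymously may still need a record of who came. An employer may pay for the visits of its staff to a clinic, or a road authority may have to trace a vehicle after an accident. The server at the gate should learn nothing about identities, while a trusted authority should be able to recover all of them from the server's log.

Kazempour, Mirmohseni and Aref \cite{KMA} gave an information-theoretic model of private authentication (PA) with a certificate authority (CA), one or more verifiers and $K$ users. It was extended to mutual authentication in \cite{KMA2}. They call the above service \emph{auditing} \cite[Section~5.2]{KMA}. None of their single-server schemes provides it. Their distributed scheme does, with a key of one field element, because the CA sees the queries to all verifiers and each verifier sees only its own. This leaves the question of what auditing costs when the verifier sees the whole transcript.

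Under computational assumptions, revocable anonymity is provided by group signatures \cite{CvH}, identity escrow \cite{KP} and traceable anonymous identification \cite{SSS}. The closest unconditional primitive is the group authentication code of \cite{HSHI}, in which an authority can trace the sender of a message. That work authenticates messages with predistributed keys, whereas our concern is the growth of the key over many sessions when the CA stays in contact with the verifier.

The obvious solution is for the prover to encrypt his index with a one-time pad \cite{Shannon}. Any user may turn out to attend all $T$ sessions, so everyone stores $T\log K$ bits. Shannon's bound shows that the $K$ keys \emph{together} need this much entropy. It does not say how the entropy can be divided among the users, and the division has to be made before anyone knows who will come.

\textbf{Our contributions.} We consider $T$ sessions with one semi-honest verifier, provers who follow the protocol, an error-free audit, and a sequence of provers that is arbitrary but fixed in advance. Key lengths in this list exclude the bits needed for soundness.
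\begin{itemize}
\item We show that a user's key and the log always determine which sessions he attended. This gives a lower bound on each key, for arbitrarily correlated keys and any number of rounds.
\item If the sessions do not depend on earlier transcripts, as in the schemes of \cite{KMA}, then $T\log K$ bits are optimal for perfect privacy.
\item If the CA and the verifier may use earlier transcripts, the optimal length for perfect privacy is $\Theta(T+\log K)$. If user $k$ is known to attend exactly $n_k$ sessions, it is exactly $\log\binom{T}{n_k}$.
\item Our main result is that, with privacy error $1/T$, the optimal length is $(1+o(1))(T+\log K)$. To first order in $T$, auditing a million users thus takes no more key per user than auditing two. The same scheme gives the optimal key rates under arbitrary quotas.
\end{itemize}
In the schemes with memory the keys are independent and uniform, the users keep no state, and the CA has no private channel to a user after key distribution.

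Three ingredients have earlier sources. Refreshing pseudonyms under one-time pads appears in Juels' protocol for RFID tags \cite{Juels}. The soundness term of our lower bound is the hypothesis-testing argument of Maurer \cite{Maurer}. The fact that every sequence is predictable at a random time scale is due to Drucker \cite{Drucker}; see also \cite{FKT,QV}. We prove the form of it that we need.

\textbf{Organization.} The model is set out in Section~\ref{sec:model} and the theorems are stated in Section~\ref{sec:results}. They are proved in Section~\ref{sec:proofs}, with two estimates left to the appendices. Section~\ref{sec:conclusion} compares the schemes and discusses their limits.

\textit{Notations}: Logarithms are binary, $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$ and $Y^t=(Y_1,\dots,Y_t)$. The binary entropy function is $h$. We use the standard bounds $\binom nm\le(en/m)^m$,
\[
nh(m/n)-\log(n+1)\le\log\tbinom nm\le nh(m/n),
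\]
and $|h(x)-h(y)|\le h(|x-y|)$ for $|x-y|\le\frac12$. We also use Hoeffding's inequality \cite{Hoeffding}: a sum of independent variables $Z_i\in[0,w_i]$ exceeds its mean by $x>0$ or more with probability at most $\exp(-2x^2/\sum_iw_i^2)$.

\section{Problem statement}\label{sec:model}

There are a CA, one verifier and $K\ge2$ users. A \emph{schedule} $\theta=(\theta_1,\dots,\theta_T)\in[K]^T$ names the prover of each session. It is fixed independently of all randomness in the protocol, and is given to neither the CA nor the verifier. All alphabets are finite.

1) \textit{Key distribution phase}: The CA draws its private randomness $W$ and computes from it keys $C=(C_1,\dots,C_K)$, with any joint distribution. User $k$ receives $C_k\in\mathcal C_k$. His key length is $\ell_k=\log|\mathcal C_k|$.

2) \textit{Authentication phase}: Session $t\in[T]$ has three steps.

\textbf{S1:} The CA sends the verifier a message $V_t$, computed from $W$ and the record $Y^{t-1}$ of the earlier sessions. Any randomness that the verifier needs is included in $V_t$.

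\textbf{S2:} The verifier and user $\theta_t$ interact, producing a transcript $\Pi_t$. The verifier's messages depend on $Y^{t-1}$, $V_t$ and the messages of this session. The user's messages depend on his index, his key, the messages of this session and fresh private randomness.

\textbf{S3:} The verifier accepts or rejects. The record $Y_t=(V_t,\Pi_t)$ is available to both the verifier and the CA.

A session of \cite{KMA}, which consists of a query, helper data and a reply, is a special case. The CA's message there does not depend on the query, so it can be sent first.

We allow public \emph{quotas} $\mathbf n=(n_1,\dots,n_K)$, with $1\le n_k\le T$ and $\sum_kn_k\ge T$. A schedule is \emph{admissible} if each $k$ occurs in it at most $n_k$ times. The main case is $n_1=\dots=n_K=T$, which we call the case \emph{without quotas}. The \emph{attendance record} of user $k$ is the set $\{t:\theta_t=k\}$. The number of records that he can have in admissible schedules is
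\[
A_k=\sum_{j=(T-\sum_{i\ne k}n_i)^+}^{n_k}\binom Tj .
\]
Without quotas, $A_k=2^T$.

\begin{defi}
Let $s$ be a positive integer and $0\le\delta\le\frac12$. An \emph{auditable $(s,\delta)$-protocol} has the following properties for all admissible schedules.
\begin{itemize}
\item Completeness: every legitimate prover is accepted with probability one.
\item Soundness: an attacker who replaces the prover in any one session is accepted with probability at most $2^{-s}$. As in \cite{KMA}, he has no key and sees only the messages sent to him.
\item Privacy: the distributions of $Y^T$ under any two admissible schedules are within total variation distance $\delta$.
\item Auditing: there are functions $\phi_t$, independent of the schedule, such that $\phi_t(C,Y^t)=\theta_t$ with probability one.
\end{itemize}
The least value of $\max_k\ell_k$ over such protocols without quotas is denoted by $\ell^*_\delta(K,T,s)$.
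\end{defi}

The auditing condition is the zero-equivocation condition of \cite{KMA}, imposed in each session.

\begin{defi}
A protocol is \emph{memoryless} if $V_t$ depends only on $W$ and $t$, and the verifier does not use $Y^{t-1}$ in session $t$.
\end{defi}

\textbf{Finite size regime:} Here $T$ is arbitrary and privacy is perfect, that is, $\delta=0$.

\textbf{Asymptotic regime:} Here $T\to\infty$ and $\delta\to0$. Completeness and auditing remain free of error.

\begin{defi}
Fix $K$, $s$ and $\beta_1,\dots,\beta_K\in(0,1]$ with $\sum_k\beta_k\ge1$. A vector $(r_1,\dots,r_K)$ is \emph{achievable} if there are auditable $(s,\delta_T)$-protocols for the quotas $n_k=\lceil\beta_kT\rceil$ with $\delta_T\to0$ and $\limsup_T\ell_k/T\le r_k$ for all $k$. The \emph{auditing region} is the set of achievable vectors.
\end{defi}

\section{Results}\label{sec:results}

\subsection{A converse for both regimes}

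\begin{theorem}\label{thm:converse}
In every auditable $(s,\delta)$-protocol, every user $k$ has
\begin{equation}\label{eq:conv1}
\ell_k\ge H(C_k)\ge s+(1-\delta)\log A_k-h(\delta).
\end{equation}
Without quotas, some user $k$ has
\begin{equation}\label{eq:conv2}
H(C_k)\ge s+(1-\delta)(T-1+\log K)-2h(\delta).
\end{equation}
\end{theorem}

\subsection{Finite size regime}

\begin{theorem}\label{thm:memoryless}
Among memoryless auditable $(s,0)$-protocols without quotas, the least value of $\max_k\ell_k$ is $s+T\log K$.
\end{theorem}

\begin{theorem}\label{thm:finite}
(i) If $\sum_kn_k=T$, there is an auditable $(s,0)$-protocol with $\ell_k=s+\log\binom{T}{n_k}$ for all $k$. No such protocol gives any user a shorter key.

(ii) For all $K$, $T$ and $s$,
\[
s+\log K+T-1\ \le\ \ell^*_0(K,T,s)\ \le\ s+\log K+6.1\,T+(\log T+4)^2 .
\]
Both upper bounds are attained with independent uniform keys.
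\end{theorem}

\begin{remark}
For (i), the CA secretly partitions $T$ tickets among the users, and each prover shows a random unused ticket of his own. The verifier sees a uniform permutation. A user needs to learn only the set of his tickets, and the order in which he spends them comes from his private randomness. The busiest user need not have the longest key: for quotas $(T-1,1)$, both users need $s+\log T$ bits.
\end{remark}

\subsection{Asymptotic regime}

\begin{theorem}\label{thm:main}
There are absolute constants $c$ and $T_0$ such that, for $T\ge T_0$ and all $K$, $s$ and $\mathbf n$, there is an auditable $(s,1/T)$-protocol with independent uniform keys and
\begin{equation}\label{eq:main}
\ell_k\le s+\log K+\log A_k+c\,T\,\frac{\log\log T}{(\log T)^{1/7}}\qquad\text{for all }k.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
(i) If $T\to\infty$ and $1/T\le\delta=o(1)$, then, uniformly in $K$ and $s$,
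\[
\ell^*_\delta(K,T,s)=s+(1+o(1))(T+\log K).
\]
(ii) The auditing region consists of the vectors with
\[
r_k\ge\max\Big\{h(x):\ \Big(1-\sum_{i\ne k}\beta_i\Big)^+\le x\le\beta_k\Big\}\qquad\text{for all }k .
\]
\end{corollary}

Part (i) follows from \eqref{eq:conv2} and \eqref{eq:main} with $A_k=2^T$. Part (ii) follows from \eqref{eq:conv1} and \eqref{eq:main}, since $\frac1T\log A_k$ tends to the stated maximum.

\begin{remark}
The region has no constraint that couples two users, so a longer key for one user never lowers the rate of another. Without quotas, the keys in Theorems~\ref{thm:finite} and~\ref{thm:main} have equal lengths, and their normalized total key rate in the sense of \cite{KMA} has the largest possible value, $1$.
\end{remark}

\begin{remark}
The difficulty in Theorem~\ref{thm:main} is that the frequencies of the users are unknown and may change at any time. A user pays for his tickets when they are dealt. To meet \eqref{eq:conv1}, the scheme deals almost all tickets in large sets and spends almost all of them, and yet it never leaves a possible prover without a ticket.
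\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:converse} (converse)}

Auditing is defined through all the keys. We first show that one key suffices to audit its owner.

\begin{lemma}\label{lem:self}
With probability one, the attendance record of user $k$ equals a fixed function of $(C_k,Y^T)$.
\end{lemma}

\begin{IEEEproof}
For a transcript $\pi$, let $\alpha_k(\pi|c_k)$ be the product of the conditional probabilities with which user $k$, holding $c_k$, sends the prover's messages in $\pi$. Under the schedule $\theta$,
\begin{equation}\label{eq:factor}
\mathbb P[C=c,\,Y^t=y^t]=\gamma(c,y^t)\prod_{i=1}^t\alpha_{\theta_i}(\pi_i|c_{\theta_i}),
\end{equation}
where $\gamma$ accounts for the CA and the verifier and does not depend on $\theta$.

We claim that, on every outcome of positive probability, $\theta_t=k$ if and only if $k$ occurs fewer than $n_k$ times in $\theta_1,\dots,\theta_{t-1}$ and $\alpha_k(\Pi_t|C_k)>0$. The two conditions are clearly necessary. Suppose that they hold. Since $\sum_in_i\ge T$, the sequence $(\theta_1,\dots,\theta_{t-1},k)$ extends to an admissible schedule. By \eqref{eq:factor}, the observed value of $(C,Y^t)$ has positive probability under that schedule too. Hence $\theta_t=\phi_t(C,Y^t)=k$.

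Applying the claim for $t=1,\dots,T$ in turn recovers the record from $(C_k,Y^T)$.
\end{IEEEproof}

Next, let an attacker draw an independent copy of $C_k$ and act as user $k$ in the first session. He is accepted with probability at most $2^{-s}$, while user $k$ is accepted with probability one. The two experiments apply the same randomized test to $P_{C_k}\times P_{V_1}$ and to $P_{C_kV_1}$. Data processing for relative entropy gives
\begin{equation}\label{eq:sound}
I(C_k;V_1)\ge s .
\end{equation}

Choose one admissible schedule for each of the $A_k$ records of user $k$. Let the record $U$ be uniform and independent of the protocol's randomness. Then
\[
H(C_k|V_1)\ge H(C_k|Y^T)\stackrel{(a)}{\ge}H(U|Y^T)\stackrel{(b)}{\ge}(1-\delta)\log A_k-h(\delta),
\]
where (a) is Lemma~\ref{lem:self}, and (b) follows from privacy and Lemma~\ref{lem:fano} in Appendix~\ref{app:fano}. Adding \eqref{eq:sound} proves \eqref{eq:conv1}.

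For \eqref{eq:conv2}, first let $\theta_1$ be uniform on $[K]$. We have
\begin{align*}
\frac1K\sum_kI(C_k;\Pi_1|V_1,\theta_1=k)&\stackrel{(a)}{=}I(C;\Pi_1|V_1,\theta_1)\stackrel{(b)}{=}I(C;\Pi_1,\theta_1|V_1)\\
&\ge I(C;\theta_1|Y_1)\stackrel{(c)}{=}H(\theta_1|Y_1)\stackrel{(d)}{\ge}(1-\delta)\log K-h(\delta).
\end{align*}
Here (a) holds because, given $V_1$, the transcript depends on $C$ only through the prover's key. Step (b) uses the independence of $\theta_1$ and $(C,V_1)$, (c) is auditing, and (d) is Lemma~\ref{lem:fano}.

Fix a user $k$ whose term is at least the average, and another user $k'$. Now let $\theta_1=k$, and let $\theta_2,\dots,\theta_T$ be independent and uniform on $\{k,k'\}$. Lemmas~\ref{lem:self} and~\ref{lem:fano} give
\[
H(C_k|Y_1)\ge H(C_k|Y^T)\ge(1-\delta)(T-1)-h(\delta).
\]
We have bounded each term of $H(C_k)=I(C_k;V_1)+I(C_k;\Pi_1|V_1)+H(C_k|Y_1)$, and the three bounds add up to \eqref{eq:conv2}. \hfill$\square$

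\subsection{Proof of Theorem~\ref{thm:memoryless} (memoryless protocols)}

\textbf{Converse}: In a memoryless protocol, the law of $(C,V^T)$ does not depend on the schedule. Given $(C,V^T)$ and the schedule, the transcripts are independent. Let $e_{t,k}$ be the value of $H(\Pi_t|C_k,V_t)$ when $\theta_t=k$. By perfect privacy, $H_0=H(\Pi^T|V^T)$ is the same for every schedule and for every mixture of schedules.

The constant schedule $(k,\dots,k)$ gives
\[
H(C_k|V^T)\ge I(C_k;\Pi^T|V^T)=H_0-\sum_te_{t,k}.
\]
A uniform schedule $\theta\in[K]^T$ gives, by auditing,
\[
H_0-\frac1K\sum_{k,t}e_{t,k}=I(C,\theta;\Pi^T|V^T)\ge I(\theta;\Pi^T|C,V^T)=T\log K .
\]
Thus $H(C_k|V^T)\ge T\log K$ for some $k$. By \eqref{eq:sound}, $H(C_k)\ge s+T\log K$.

\textbf{Achievability}: All users receive the same uniform key $(S,\rho_1,\dots,\rho_T)\in\{0,1\}^s\times\mathbb Z_K^T$, and $V_t=(S,t)$. The verifier sends $t$, and user $k$ replies with $S$ and $k+\rho_t\bmod K$. The verifier checks $S$. The second parts of the replies are independent and uniform under every schedule, and the CA decodes them by subtracting $\rho_t$. \hfill$\square$

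\subsection{Ticket schemes}\label{sec:tickets}

The remaining schemes have a common form. There are several public \emph{pools} of numbered tickets, several \emph{accounts}, and a public random string $\Omega$. An unspent ticket is either \emph{blank} or held by exactly one account. Initially all tickets are blank. Before a session, the CA may apply two operations.
\begin{itemize}
\item \emph{Deal}: give an account a uniformly random set of a prescribed size from the blank tickets of a pool.
\item \emph{Cancel}: make the unspent tickets of an earlier deal blank again.
\end{itemize}
During session $t$, the prover announces one ticket from each pool in a list determined by $(t,\Omega)$. He picks each of them in one of two ways.
\begin{itemize}
\item \emph{Payment}: a uniformly random ticket among those still held from a prescribed deal.
\item \emph{Decoy}: a uniformly random unspent ticket of the pool.
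\end{itemize}
An announced ticket becomes spent, whoever held it.

The \emph{ledger} of an account lists the time, pool and size of its deals, its cancellations, and the sessions in which a ticket held from each deal was spent. It contains no ticket numbers. Each user \emph{follows} a set of accounts determined by $\Omega$. We impose two locality conditions:
\begin{enumerate}
\item The deals and cancellations of an account are determined by the time, $\Omega$ and its own ledger.
\item The prover's choice of operations is determined by his index, the time, $\Omega$ and the ledgers of the accounts that he follows. He pays only from these accounts.
\end{enumerate}
The rules are \emph{feasible} if every operation that they prescribe can be carried out, on every admissible schedule. Feasible rules are turned into a protocol as follows.

1) \textit{Key distribution phase}: The keys are independent uniform bit strings. Each is used from left to right as a one-time pad for messages from the CA to its owner. The CA also draws $\Omega$ and a uniform $S\in\{0,1\}^s$.

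2) \textit{Authentication phase}:

\textbf{S1:} The CA makes the cancellations and then the deals that are due. It sends the verifier $S$ and a \emph{bulletin} with $K$ fields of a fixed, sufficiently large length. Field $k$ holds the encryption of the new deals to the accounts that user $k$ follows, in a fixed order, and is filled up with fresh random bits. A deal of $m$ tickets from a pool of total size $P$ takes $\lceil\log\binom Pm\rceil$ pad bits. In the first bulletin every field begins with an encryption of $S$, and $\Omega$ is attached in the clear.

\textbf{S2:} The verifier sends, as helper data, all bulletins and all announced tickets so far. The prover replies with $S$ and his tickets.

\textbf{S3:} The verifier accepts if $S$ is correct.

\begin{lemma}\label{lem:tickets}
Suppose that the rules are feasible and the keys are long enough never to run out. Then the protocol is complete, has soundness error $2^{-s}$ and is perfectly private. Moreover, $(C_k,Y^t)$ determines the ledgers of the accounts followed by user $k$ through session $t$.
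\end{lemma}

\begin{IEEEproof}
User $k$ can read the helper data from the beginning. Suppose that he knows the tickets and ledgers of his accounts through session $t-1$. By locality, he knows which cancellations and deals come next, and hence how many bits of his next field to decrypt. Comparing his tickets with those announced in session $t$, he updates the ledgers. By induction he can always carry out S2 without keeping any state. This proves completeness and the last claim.

The secret $S$ enters the helper data only under the first $s$ bits of each pad, and these bits have no other use. So the helper data is independent of $S$, which proves soundness.

For privacy, fix the schedule and $\Omega$. Call the sequence of dealt sets and announced tickets a \emph{run}. Apply a permutation to the ticket numbers of each pool. This maps every run to a run with the same ledgers. The probability is also the same, since each step is uniform over a set whose size is unchanged. The permutations act transitively on the tuples of repetition-free sequences of the prescribed lengths, one sequence per pool. Therefore the announced tickets are uniform over these tuples, whatever the schedule.

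Finally, $(\Omega,\text{run})$ is independent of $S$ and the pads. Given $S$, $\Omega$ and the run, all fields are formed from disjoint pad segments and fresh filler, so they are independent and uniform. Hence the law of $Y^T$ does not depend on the schedule.
\end{IEEEproof}

For each scheme below, it remains to check feasibility, auditing and the number of pad bits used. Every user has a \emph{personal} account, which only he follows.

\subsection{Proof of Theorem~\ref{thm:finite} (finite size regime)}

\textbf{Converse}: Both lower bounds are Theorem~\ref{thm:converse} with $\delta=0$. In (i), $A_k=\binom T{n_k}$.

\textbf{Scheme 1} (part (i)): There is one pool of $T$ tickets. At the start, user $k$ is dealt $n_k$ of them, and he always pays from this deal. The rules are feasible, and the holder of the announced ticket is the prover. To avoid rounding, the part of $C_k$ that encrypts the deal is taken uniform modulo $\binom T{n_k}$. Then $\ell_k=s+\log\binom T{n_k}$.

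\textbf{Scheme 2} (part (ii)): Put $L=\lceil\log T\rceil$ and $m_j=\lceil T/2^j\rceil$ for $0\le j\le L$. Since $m_L=1$ and $m_j\le2m_{j+1}$, downward induction gives
\begin{equation}\label{eq:batches}
m_j\le1+\sum_{i=j+1}^Lm_i\qquad(0\le j\le L).
\end{equation}

Pool 0 has $\max(K,T)$ tickets and pool 1 has $3T$. At the start, every user is dealt one ticket of pool 0. He is \emph{new} until this ticket is spent, by his own payment or by someone's decoy, and \emph{old} afterwards. Before each session, an old user who holds no ticket of pool 1 is dealt his next batch from that pool. The batch sizes are $m_L,m_{L-1},\dots,m_1$, in this order.

A new prover pays in pool 0 and sends a decoy in pool 1. An old prover does the opposite. The prover also sends one bit saying whether he is new, masked by $\rho_t$. Here $\rho\in\{0,1\}^T$ is a uniform string that is encrypted for every user in the first bulletin. The masked bits are uniform and independent of the rest of the verifier's view, so Lemma~\ref{lem:tickets} still applies.

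\textit{Feasibility}: Pool 0 is large enough for $K$ deals and $T$ announcements. No user holds a ticket of pool 1 in session 1, so at most $T-2$ of his tickets in that pool are spent before any session. His batches contain at least $T-1$ tickets, by \eqref{eq:batches} with $j=0$. So a next batch exists whenever it is needed.

Before session $t$, there are at most $t-1$ old users and exactly $t-1$ spent tickets in pool 1. By \eqref{eq:batches}, each old user holds at most one more ticket than have been spent from his account, even after a new deal. The held and spent tickets thus number at most $3(t-1)<3T$, and every deal can be made.

\textit{Auditing}: The CA unmasks the bit and learns which ticket is the payment. Its holder is the prover.

\textit{Key length}: Since $\log(3e)<3.03$, the batches take at most
\[
\sum_{j=1}^L\Big(m_j\log\frac{3eT}{m_j}+1\Big)\le\sum_{j=1}^L\big((T2^{-j}+1)(j+3.03)+1\big)\le5.03\,T+\frac{L(L+1)}2+4.03\,L
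\]
bits. The secret, the string $\rho$ and the ticket of pool 0 take at most $s+T+\log K+L+1$ bits. The total is at most $s+\log K+6.03\,T+(L+3)^2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} (asymptotic regime)}

Throughout, $T$ is large and all implied constants are absolute. Set
\[
\lambda=\lceil\log T\rceil,\qquad \tau=\lceil T/\lambda^3\rceil,\qquad N=\lambda^3+2\lambda,\qquad b=\lfloor(\log T)^{1/7}\rfloor,\qquad J=b^5,\qquad F=Nb^J,
\]
and $\varepsilon=(\log\log T)/(\log T)^{1/7}$. Note that $F=T^{o(1)}$.

\textbf{Scheme 3} has two layers. The first charges each session to one of at most $N$ accounts, however large $K$ is. The second tells the CA which account was charged.

\textit{First layer}: Pool 0 has $\max(K,T)$ tickets and pool 1 has $2T$. Every user is dealt one ticket of pool 0 and is \emph{new} until it is spent. He then becomes a \emph{guest}. Before each session, a guest who holds no ticket of pool 1 is dealt one. When $\tau$ of his tickets in pool 1 have been spent, he becomes \emph{regular} and receives no more of them.

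The string $\Omega$ contains a uniformly random function $g:[K]\to[\lambda]$. There are $2\lambda$ \emph{shared} accounts, indexed by $\{0,1\}\times[\lambda]$. User $k$ follows $(0,g(k))$ and $(1,g(k))$ as well as his personal account. As a prover, he acts as follows.
\begin{center}
\begin{tabular}{lccl}
\hline
Status & Pool 0 & Pool 1 & Account charged\\
\hline
new & payment & decoy & $(0,g(k))$\\
guest & decoy & payment & $(1,g(k))$\\
regular & decoy & decoy & personal\\
\hline
\end{tabular}
\end{center}
The shared accounts are always \emph{active}, and a personal account becomes active when its owner becomes regular. At most $T/\tau\le\lambda^3$ users become regular, so at most $N$ accounts are ever active.

\textit{Second layer}: The sessions are cut into \emph{frames} of length $F$, the last of which may be incomplete. For each frame, $\Omega$ contains an independent uniform \emph{scale} $j\in[J]$. The frame is cut into \emph{blocks}, each made of $b$ \emph{slots} of $m=Nb^{j-1}$ sessions. Every block has its own pool of $P=(b+3)m$ tickets.

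Consider an account and a block, and let $f_i$ be the number of sessions of slot $i$ that are charged to the account. It holds two kinds of tickets from the block's pool, according to three rules.

\textbf{R1:} Before slot 2, it is dealt $(b-1)f_1$ \emph{bulk} tickets.

\textbf{R2:} Before slot $i\ge3$, if it still holds more than $(b-i+2)f_1$ bulk tickets, they are all cancelled.

\textbf{R3:} Before each session, if it is active and holds no \emph{reserve} ticket, it is dealt $m/N$ reserve tickets.

In every session, the prover announces a third ticket, which is a payment from the charged account in the current block's pool. He uses a bulk ticket if the account has one, and a reserve ticket otherwise. Thus the first slot serves as a forecast for the block, and R2 frees the tickets of an account that falls behind its forecast. There are no decoys in these pools, so the numbers $f_i$ can be read from the account's ledger. Both locality conditions hold.

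\textit{Feasibility}: Pool 0 is as in Scheme 2. Before session $t$, pool 1 has $t-1$ spent tickets and there are at most $t-1$ guests, so $2T$ tickets suffice.

In a block, the numbers $f_1$ of all accounts sum to $m$. Consider a session of slot $i$, and count the tickets required once the cancellations and deals before it are made. At most $im$ are spent. By R1 and R2, at most $(b-i+2)m$ are bulk tickets. At most $N\cdot m/N=m$ are reserve tickets. The total is at most $(b+3)m=P$, so every deal can be made. The charged account is active, and R3 ensures that it can pay.

\textit{Auditing}: By Lemma~\ref{lem:tickets}, the keys and the record determine the account that held the third ticket. If it is personal, its owner is the prover. If it is a shared account $(i,\cdot)$, the prover is the holder of the ticket announced in pool $i$.

\textit{Key length}: We first run the scheme with keys that never run out. The following estimate is proved in Appendix~\ref{app:cost}.

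\begin{lemma}\label{lem:cost}
Fix the time at which an account becomes active and the set of sessions charged to it, and let $\nu$ be their number. With probability at least $1-e^{-\sqrt T}$ over the scales, its deals in the second layer take at most $Th(\nu/T)+O(\varepsilon T)$ pad bits.
\end{lemma}

Fix an admissible schedule, and condition on the run in pools 0 and 1. This run fixes the status of every user at every time, and it is independent of $g$ and the scales.

Consider a shared account $(i,z)$. Let $w_k$ be the number of sessions that user $k$ attends while new (if $i=0$) or while a guest (if $i=1$). Each such session spends one of his tickets in pool $i$, so $w_k\le\tau$. Also $\sum_kw_k\le T$, and hence $\sum_kw_k^2\le\tau T\le2T^2/\lambda^3$. The account is charged $\sum_kw_k\mathbf 1\{g(k)=z\}$ times, which has mean at most $T/\lambda$. By Hoeffding's inequality, this number exceeds $3T/\lambda$ with probability at most $e^{-4\lambda}\le T^{-4}$.

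Now condition on $g$ as well. The active accounts and the sessions charged to them are then fixed, while the scales are still independent and uniform. So Lemma~\ref{lem:cost} applies to each of these accounts. Outside an event of probability at most
\begin{equation}\label{eq:bad}
2\lambda T^{-4}+Ne^{-\sqrt T}\le\frac1{2T},
\end{equation}
every shared account is charged at most $3T/\lambda$ times, and all active accounts satisfy the bound of Lemma~\ref{lem:cost}.

Suppose that this is so, and let user $k$ attend $\nu_k$ sessions. His pad is used as follows.
\begin{itemize}
\item The secret and the ticket of pool 0 take at most $s+\log K+\lambda+1$ bits.
\item The tickets of pool 1 take at most $\tau\lceil\log2T\rceil=O(T/\lambda^2)$ bits.
\item His two shared accounts take at most $2Th(3/\lambda)+O(\varepsilon T)=O(\varepsilon T)$ bits.
\item If he becomes regular, his personal account is charged between $\nu_k-\tau-1$ and $\nu_k$ times. Its deals in the second layer then take at most $Th(\nu_k/T)+O(\varepsilon T)$ bits. Otherwise they take none.
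\end{itemize}
The schedule is admissible, so $\binom T{\nu_k}\le A_k$ and $Th(\nu_k/T)\le\log A_k+\log(T+1)$. Hence, for a suitable absolute constant $c$, no user $k$ needs more than $s+\log K+\log A_k+c\varepsilon T$ bits.

\textit{Keys of fixed length}: Give user $k$ a key of $\lfloor s+\log K+\log A_k+c\varepsilon T\rfloor$ bits. The encryptions of $S$ are always delivered. If some deal cannot be delivered because a pad would run out, the CA issues a public alarm. From then on, each prover replies with $S$ and his index in the clear.

Completeness and auditing hold with probability one. The helper data, including the alarm, is still independent of $S$, so soundness is unchanged. Unless the alarm occurs, the view equals that of the protocol with long keys. By \eqref{eq:bad} and Lemma~\ref{lem:tickets}, its law under each admissible schedule is within $1/(2T)$ of one fixed distribution. The privacy error is therefore at most $1/T$. \hfill$\square$

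\section{Comparison and concluding remarks}\label{sec:conclusion}

\subsection{Comparison}

The table lists the optimal key lengths, without the $s$ bits for soundness.
\begin{center}
\begin{tabular}{llll}
\hline
Protocols & Quotas & Privacy error & Optimal length\\
\hline
memoryless & none & $0$ & $T\log K$\\
general & none & $0$ & $\Theta(T+\log K)$\\
general & none & $1/T$ & $(1+o(1))(T+\log K)$\\
general & $\sum_kn_k=T$ & $0$ & $\log\binom T{n_k}$ for user $k$\\
general & any, with $\log K=o(T)$ & $1/T$ & $\log A_k+o(T)$ for user $k$\\
\hline
\end{tabular}
\end{center}

\textbf{Memory vs no memory.} A memoryless protocol must prepare every user for every session. With memory, the CA learns from the audit who has been coming and directs the tickets to those users. Few users can be frequent at the same time, which is why the factor $\log K$ disappears.

\textbf{One verifier vs several.} Verifiers who pool all their information act as a single verifier. Theorem~\ref{thm:converse} therefore applies to a multi-server protocol that is to stay private against all the verifiers together. The distributed scheme of \cite{KMA} audits any number of sessions with a fixed key. By \eqref{eq:conv1}, this is possible only under some assumption against collusion.

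\subsection{Deviating parties}

As in the auditing condition of \cite{KMA}, the audit applies to parties who follow the protocol. In a ticket scheme, a dishonest user or verifier could submit a random ticket and have the session attributed to someone else.

Protection against framing by the verifier has a higher price in every protocol. Suppose that there are no quotas, and that a transcript made up by the verifier in any session is attributed to user $k$ with probability at most $\eta$. Under the schedule $(k,\dots,k)$, the verifier can draw a transcript from the conditional law of $\Pi_t$ given $(Y^{t-1},V_t)$. The argument for \eqref{eq:sound} then gives
\[
I(C_k;\Pi_t|Y^{t-1},V_t)=I(C;\Pi_t|Y^{t-1},V_t)\ge\log(1/\eta).
\]
Summing over $t$ yields $\ell_k\ge T\log(1/\eta)$.

\subsection{Open questions}

For perfect privacy and fixed $K\ge3$, the optimal key rate without quotas lies between $1$ and $\min(\log K,6.1)$ bits per session. We do not know whether it equals $1$. The error term in Theorem~\ref{thm:main} decays slowly, and its true order is open. Finally, our helper data grows with both $K$ and $T$, and the trade-off between its length and the key length remains to be found.

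\appendices

\section{An entropy bound}\label{app:fano}

\begin{lemma}\label{lem:fano}
Let $U$ be uniform on $A$ values. Suppose that the conditional laws of $Y$ given the values of $U$ are pairwise within total variation distance $\delta\le\frac12$. Then $H(U|Y)\ge(1-\delta)\log A-h(\delta)$.
\end{lemma}

\begin{IEEEproof}
This is the standard coupling argument. The distance between $P_{UY}$ and $P_U\times P_Y$ is at most $\delta$. For each $y$, couple $P_{U|Y=y}$ optimally with the uniform distribution. This gives a uniform $U'$, independent of $Y$, with $\mathbb P[U'\ne U]\le\delta$. By Fano's inequality,
\[
\log A=H(U'|Y)\le H(U|Y)+H(U'|U)\le H(U|Y)+h(\delta)+\delta\log A .
\]
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Complete the last frame with sessions that are not charged to the account. This can only add deals, and the number of sessions becomes $T'$ with $T\le T'\le T+F$. For a block, define the forecast error
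\[
\Delta=\sum_{i=1}^b|f_i-f_1|\le bm .
\]
We bound the total forecast error, and then the cost of each kind of ticket.

\textit{Forecast error}: This step is the random-scale argument of \cite{Drucker,FKT,QV}. Fix a frame and pick a uniformly random session in it. For $0\le j\le J$, cut the frame into consecutive intervals of length $Nb^j$. Let $z_j$ be the fraction of charged sessions in the interval containing the chosen session. Then $z_J,z_{J-1},\dots,z_0$ is a martingale with values in $[0,1]$, and $z_J$ is constant. With $v_j=\mathbb E(z_{j-1}-z_j)^2$, we get
\[
\sum_{j=1}^Jv_j=\operatorname{Var}(z_0)\le\tfrac14 .
\]

For a block at scale $j$, let $\bar f=\frac1b\sum_if_i$ and $\sigma^2=\frac1{bm^2}\sum_i(f_i-\bar f)^2$. The average of $\sigma^2$ over the blocks of the frame is $v_j$. For $i\ne1$,
\[
(f_i-f_1)^2\le2(f_i-\bar f)^2+2(f_1-\bar f)^2\le2bm^2\sigma^2 ,
\]
so $\Delta\le bm\sqrt{2b}\,\sigma$. Let $D_j\in[0,F]$ be the sum of $\Delta$ over the frame when its scale is $j$. Two applications of the Cauchy--Schwarz inequality give $D_j\le F\sqrt{2bv_j}$ and
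\[
\frac1J\sum_{j=1}^JD_j\le F\sqrt{\frac{2b}{4J}}\le\frac F{b^2}.
\]

The scales of the $T'/F$ frames are independent. By Hoeffding's inequality,
\begin{equation}\label{eq:delta}
\sum_{\text{blocks}}\Delta\le\frac{2T'}{b^2},
\end{equation}
except with probability at most $\exp(-2T'/(b^4F))\le e^{-\sqrt T}$. Assume \eqref{eq:delta} from now on. Whatever the scales, $\sum_{\text{blocks}}m=T'/b$.

\textit{Reserve tickets}: Let $u$ be the number of reserve payments in a block. We claim that
\begin{equation}\label{eq:u}
u\le m+(b+1)\Delta .
\end{equation}
If the bulk tickets are not cancelled, then
\[
u=f_1+\Big(\sum_{i\ge2}f_i-(b-1)f_1\Big)^+\le m+\Delta .
\]
If they are cancelled before slot $i$, then $(b-1)f_1-\sum_{r=2}^{i-1}f_r>(b-i+2)f_1$. This says that $\sum_{r=2}^{i-1}(f_1-f_r)>f_1$, so $\Delta>f_1$. In that case $u\le\sum_rf_r\le bf_1+\Delta\le(b+1)\Delta$. This proves \eqref{eq:u}.

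A reserve deal is made only when the previous one is spent, so at most $u+m/N$ reserve tickets are dealt in the block. Each such deal takes
\[
\Big\lceil\log\binom{(b+3)m}{m/N}\Big\rceil\le\frac mN\,\Lambda
\]
bits, where $\Lambda=\log\big(2e(b+3)N\big)=O(\log\log T)$. By \eqref{eq:delta} and \eqref{eq:u}, all reserve deals together take at most
\[
\Lambda\sum_{\text{blocks}}\big(2m+(b+1)\Delta\big)\le\Lambda\Big(\frac{2T'}b+\frac{2(b+1)T'}{b^2}\Big)=O(\varepsilon T)
\]
bits.

\textit{Bulk tickets}: The bulk deal of a block takes at most $P\,h\big((b-1)f_1/P\big)+1$ bits. There are at most $T'/b$ blocks, and their pool sizes sum to $(1+3/b)T'$. By concavity of $h$, all bulk deals together take at most
\[
\Big(1+\frac3b\Big)T'h(y)+\frac{T'}b
\qquad\text{bits, where}\qquad
y=\frac{b-1}{b+3}\cdot\frac1{T'}\sum_{\text{blocks}}bf_1 .
\]
In each block, $|bf_1-\sum_if_i|\le\Delta$. Hence $\sum_{\text{blocks}}bf_1$ differs from $\nu$ by at most $2T'/b^2$, and $|y-\nu/T|=O(1/b)$. It follows that $h(y)\le h(\nu/T)+O((\log b)/b)$, so the bulk deals take at most $Th(\nu/T)+O(\varepsilon T)$ bits. Adding the cost of the reserve deals completes the proof. \hfill$\square$

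\begin{thebibliography}{99}

\bibitem{KMA} N.~Kazempour, M.~Mirmohseni, and M.~R. Aref, ``Fundamental limits of private user authentication,'' arXiv:1901.05927.

\bibitem{KMA2} N.~Kazempour, M.~Mirmohseni, and M.~R. Aref, ``Anonymous mutual authentication: An information theoretic framework,'' in \emph{Proc. Iran Workshop on Communication and Information Theory}, 2022.

\bibitem{CvH} D.~Chaum and E.~van Heyst, ``Group signatures,'' in \emph{Proc. EUROCRYPT}, 1991.

\bibitem{KP} J.~Kilian and E.~Petrank, ``Identity escrow,'' in \emph{Proc. CRYPTO}, 1998.

\bibitem{SSS} D.~Slamanig, P.~Schartner, and C.~Stingl, ``Practical traceable anonymous identification,'' in \emph{Proc. SECRYPT}, 2009.

\bibitem{HSHI} G.~Hanaoka, J.~Shikata, Y.~Hanaoka, and H.~Imai, ``Unconditionally secure anonymous encryption and group authentication,'' in \emph{Proc. ASIACRYPT}, LNCS 2501, 2002, pp.~81--99.

\bibitem{Shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, no.~4, pp.~656--715, 1949.

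\bibitem{Juels} A.~Juels, ``Minimalist cryptography for low-cost RFID tags,'' in \emph{Proc. Security in Communication Networks}, 2004.

\bibitem{Maurer} U.~M. Maurer, ``Authentication theory and hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1350--1356, 2000.

\bibitem{Drucker} A.~Drucker, ``High-confidence predictions under adversarial uncertainty,'' \emph{ACM Trans. Comput. Theory}, vol.~5, no.~3, 2013.

\bibitem{FKT} U.~Feige, T.~Koren, and M.~Tennenholtz, ``Chasing ghosts: Competing with stateful policies,'' \emph{SIAM J. Comput.}, vol.~46, no.~1, 2017.

\bibitem{QV} M.~Qiao and G.~Valiant, ``A theory of selective prediction,'' in \emph{Proc. COLT}, 2019, arXiv:1902.04256.

\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}
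\end{document}
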